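# Rank-based identification in smooth additive models: the exact sample size at small error probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations are needed to classify the components of an additive model as zero, linear or nonlinear. The components lie in a known Hölder ball of order $r$, and the errors are independent of the covariates. A rule must overstate the structure with probability at most $e^{-a}$ under every design and error law, and understate it with probability at most $e^{-b}$ at the true model, where $a\asymp b\to\infty$ and $a=O(n)$. We give a lower bound on the sample size that holds even for rules tailored to the true model. A single procedure based on residual ranks attains it, with leading constant one, in three settings: any fixed model, when $a\asymp n$; errors with finite Fisher information whose density is positive exactly on an interval, when $a\gg n^{1/(2r+1)}$; and log-concave errors, including exponential and uniform ones, when $a\gg(n\log^4n)^{1/(r+1)}$. The signal may vanish in the last two settings. In all three, the procedure has asymptotic relative efficiency at least one against every rule with the same guarantee. The order $n^{1/(2r+1)}$ cannot be lowered, and some condition on the errors is necessary when $a=o(n)$. No fast algorithm is claimed.

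**Keywords** Semiparametric additive model · Model identification · Rank statistic · Error exponent · Adaptation · Asymptotic relative efficiency

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the additive model
$$Y=m(X)+\varepsilon,\qquad m(x)=\sum_{j=1}^p f_j(x_j),\tag{1}$$
where $X\in[0,1]^p$, $p$ is fixed, and $\varepsilon$ is independent of $X$ with unknown law $F$. Model identification is the task of deciding which $f_j$ are zero, which are linear and which are nonlinear.

Penalized least squares solutions were given by Zhang et al. (2011) and Lian (2012a), and a quantile version by Lian (2012b). Yang et al. (2019) asked for a method that is both robust and efficient, and combined the Wilcoxon dispersion with two SCAD penalties. Their evidence for efficiency is the bound 0.864 of Hodges and Lehmann (1956), applied to the variance of the estimated slopes. That variance can be reduced further by adapting to $F$; see Yu et al. (2011) for partially linear additive models and Tu et al. (2026) for optimal rank scores. However, it describes estimation after the structure has been found. It does not say how many observations are needed to find the structure, or whether another method needs fewer.

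The efficiency of a discrete decision is measured through its error probabilities. Hoeffding (1965) showed that one multinomial test has the best error exponent at every alternative. Tusnády (1977) and Zeitouni and Gutman (1991) treated continuous data, Hájek (1974) rank tests, Chambaz (2006) the order of a model, and Lapidoth and Pfister (2018) independence on finite alphabets. These results concern fixed alternatives. For vanishing alternatives, Kallenberg (1983) and Inglot and Ledwina (1996) obtained exact efficiencies in regular testing problems, and Butucea and Stepanova (2017) found sharp selection boundaries for additive signals in Gaussian white noise. The methods of Baraud et al. (2017) and Compton and Valiant (2025) adapt to irregular errors, but lose constant or logarithmic factors. We know of no result that keeps the exact constant for identification when the nuisance is infinite dimensional, the error law is unknown and possibly irregular, and the signal may vanish.

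This paper gives such a result for components in a known Hölder ball. We define a sample size $N$ by the hardest comparison between the true law and one law of simpler structure. When the two error probabilities are small on comparable logarithmic scales, no valid rule succeeds with asymptotically fewer than $N$ observations. Our rank procedure succeeds with $(1+o(1))N$ observations in the three settings of the abstract, although it uses no knowledge of the design, the error law or the signal.

For a fixed design with full support, the errors of the second setting, and a small distance $d$ from the simpler structures,
$$N\sim\frac{2(\sqrt a+\sqrt b)^2}{I(F)\,d^2},$$
where $I(F)$ is the Fisher information. This is attained for $d\gg n^{-r/(2r+1)}$, which is the order that Yang et al. (2019) require of their penalty levels. For exponential errors, $N$ is inversely proportional to the size of the signal rather than to its square.

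Several ingredients are borrowed. Fitting by making residuals independent of covariates appears in Brown and Wegkamp (2002). Maximizing mutual information over rank partitions appears in Reshef et al. (2011) and Heller et al. (2016). The lower bound uses the tilting argument of Shannon et al. (1967), and the fixed-model case extends the argument of Hoeffding and Tusnády. The main new step concerns vanishing signals. We show that a table with polylogarithmically many cells retains all but an arbitrarily small *fraction* of the relevant information, and that this survives small perturbations of the nuisance function.

Section 2 defines the procedure, and Sect. 3 states its properties. Section 4 discusses implementation, Sect. 5 gives examples, and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Rank-based identification for additive models

We absorb the intercept into $\varepsilon$ and normalize by $f_j(0)=0$. Fix $r,L>0$. Let $\mathcal M$ be the set of additive functions whose components have Hölder norm of order $r$ at most $L$. Throughout, $m\in\mathcal M$.

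The set $\mathcal M$ is compact in the supremum norm. Both $\mathcal M$ and $\mathcal M-\mathcal M$ have $\delta$-entropy $O(\delta^{-1/r})$ (Kolmogorov and Tikhomirov 1959). For $l\ge1$, let $\mathcal N_l$ be a smallest $2^{-l}$-net of $\mathcal M-\mathcal M$.

For $g\in\mathcal M$, define the type $\kappa_j(g)$ to be 0, 1 or 2 according as the $j$th component is zero, linear and nonzero, or nonlinear. A rule reports types $\hat\kappa_1,\dots,\hat\kappa_p$. It *overfits* if $\hat\kappa_j>\kappa_j(m)$ for some $j$, and it *misses* if $\hat\kappa_j<\kappa_j(m)$ for some $j$. It is *valid at level* $e^{-a}$ if it overfits with probability at most $e^{-a}$ for every $m\in\mathcal M$, every law of $X$ and every $F$.

Take $g\in\mathcal M$, $u\in\mathcal N_l$, and two partitions of the line into $k$ consecutive intervals. Cross-classify the pairs $(u(X_i),\,Y_i-g(X_i))$, allowing empty classes. The resulting table $R$ of relative frequencies has mutual information
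$$\mathcal I(R)=\sum_{i,j}R_{ij}\log\frac{R_{ij}}{R_{i\cdot}R_{\cdot j}}.$$
Define
$$T_n(g)=\max\big\{n\mathcal I(R)-\log|\mathcal N_l|-l-3k^2\log(n+1)\big\},\tag{2}$$
where the maximum is over $l\ge1$, $u\in\mathcal N_l$, $k\ge2$ and all such partitions. This statistic depends on the residuals only through their ranks. The proposed rule is
$$\widehat{\mathcal C}=\{g\in\mathcal M:T_n(g)\le a\},\qquad \hat\kappa_j=\min_{g\in\widehat{\mathcal C}}\kappa_j(g),\tag{3}$$
with $\hat\kappa_j=2$ if $\widehat{\mathcal C}$ is empty. For $m\ne0$, it misses exactly when $\widehat{\mathcal C}$ meets the closed set
$$\mathcal H(m)=\{g\in\mathcal M:\kappa_j(g)<\kappa_j(m)\text{ for some }j\}.$$
Events of this form are analytic, so their probabilities are well defined.

## 3 Theoretical properties

### 3.1 Asymptotic properties

Write $K(Q,P)$ for the Kullback–Leibler divergence, and put
$$\rho^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2,\qquad \Psi_s(Q,P)=-\log\int dQ^s\,dP^{1-s}.$$
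Let $F_t$ be the law of $\varepsilon+t$, and let $\omega(t)=\rho^2(F,F_t)$. When $F$ has a density, we call it $h$.

For a nonempty closed set $\mathcal H\subset\mathcal M$, let $\mathcal Q(\mathcal H)$ consist of all laws under which $Y-g(X)$ is independent of $X$ for some $g\in\mathcal H$. Define
$$N(P,\mathcal H;a,b)=\sup_{Q\in\mathcal Q(\mathcal H)}\ \inf_{0<s<1}\frac{sa+(1-s)b}{\Psi_s(Q,P)}.\tag{4}$$
We consider laws $P_n$ from model (1) with regression functions $m_n$, and closed sets $\mathcal H_n$. Put $N_n=N(P_n,\mathcal H_n;a_n,b_n)$. Identification corresponds to $\mathcal H_n=\mathcal H(m_n)$. We use the following assumptions, of which (A2)–(A4) are alternatives.

(A1) $a_n\to\infty$, $a_n\asymp b_n$ and $a_n=O(n)$.

(A2) $P_n$ and $\mathcal H_n$ do not depend on $n$, and $a_n\asymp n$.

(A3) $F$ is fixed, $h$ is absolutely continuous, $I(F)=\int h'^2/h<\infty$, and $\{h>0\}$ is an interval. Moreover, $a_n/n^{1/(2r+1)}\to\infty$.

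(A4) $F$ is fixed, $h$ is log-concave, and $\omega(t)=O(|t|^\alpha)$ for some $\alpha\in[1,2]$. Moreover, $a_n/(n\log^4n)^{1/(\alpha r+1)}\to\infty$.

Assumption (A2) allows every error law, including discrete and singular ones. Under (A3) and (A4), the design, $m_n$ and $\mathcal H_n$ may vary arbitrarily with $n$. Every log-concave density satisfies the condition on $\omega$ with $\alpha=1$.

**Theorem 1** *For every $n$, $a>0$, $m\in\mathcal M$, design and error law, $P(m\notin\widehat{\mathcal C})\le e^{-a}$. In particular, rule (3) is valid at level $e^{-a}$.*

The next two theorems show that (4) is the exact sample size.

**Theorem 2** *Assume (A1) and fix $\tau\in(0,1)$. Suppose that the sample sizes $n'$ satisfy $a_n=O(n')$ and $n'\le(1-\tau)N_n$. For all large $n$, every test based on $n'$ observations with level $e^{-a_n}$ on $\mathcal Q(\mathcal H_n)$ accepts with probability greater than $e^{-b_n}$ under $P_n$.*

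**Theorem 3** *Assume (A1) and one of (A2)–(A4), and fix $\tau\in(0,1)$. If $n\ge(1+\tau)N_n$, then for all large $n$ the set (3) with $a=a_n$ satisfies*
$$P_n(\widehat{\mathcal C}\cap\mathcal H_n\ne\emptyset)\le e^{-b_n}.$$

*Remark 1* The test in Theorem 2 may depend on $P_n$, $\mathcal H_n$ and $b_n$, whereas $\widehat{\mathcal C}$ depends on none of them. Since $\mathcal H_n$ is arbitrary, the same set is also optimal, in this sense, for excluding false values of a slope.

We now evaluate $N$. Write $\Delta_g=m-g$, and let $X'$ be an independent copy of $X$.

**Theorem 4** (i) *Let $\Omega=\inf_{g\in\mathcal H}E\,\omega\{\Delta_g(X)-\Delta_g(X')\}$. Then $N\le16(a+b)/\Omega$. If $\Omega<1/2$, then also $N\ge\min(a,b)/(2\Omega)$.*

(ii) *Let $F$ be as in (A3), let $a_n\asymp b_n$, and let the design be fixed with support $[0,1]^p$. Suppose that $d_n^2=\inf_{g\in\mathcal H_n}\operatorname{Var}\{m_n(X)-g(X)\}$ is positive and tends to zero. Then*
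$$N_n\sim\frac{2(\sqrt{a_n}+\sqrt{b_n})^2}{I(F)\,d_n^2}.\tag{5}$$
*In this case Theorem 2 remains true for tests that keep their level only at the true design and at translates of the true error law.*

Thus, in the regular case, knowing the design and the error law would not reduce the sample size. The next theorem explains the restrictions in Theorem 3.

**Theorem 5** *Let the design be uniform, let $a_n=b_n\to\infty$, and let $\mathcal H_n=\mathcal H(m_n)$. Take any rules that are valid at levels $e^{-a_n}$.*

(i) *If $a_n=o(n^{1/(2r+1)})$, there are models with $N(0,1)$ errors for which $N_n=o(n)$, but the rules miss with probability tending to one.*

(ii) *If $a_n=o(n)$, there are a fixed bounded error density and linear functions $m_n$ such that, along a subsequence, $N_n=o(n)$ but the rules miss with probability at least $1/2$.*

### 3.2 Asymptotic relative efficiency

A valid rule gives a test of $\mathcal Q(\mathcal H(m))$ with the same level: reject when $\hat\kappa_j\ge\kappa_j(m)$ for all $j$. Theorems 2 and 3 therefore have the following immediate consequence.

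**Corollary 1** *Assume (A1) and one of (A2)–(A4), with $\mathcal H_n=\mathcal H(m_n)$, and fix $\tau>0$. Suppose that some rule based on $\lfloor n/(1+\tau)\rfloor$ observations is valid at level $e^{-a_n}$ and misses with probability at most $e^{-b_n}$ under $P_n$. Then rule (3), based on $n$ observations, has both properties for all large $n$.*

In this sense the relative efficiency is at least one against every valid competitor. Penalized methods are usually shown only to be consistent, so we also compare with consistent rules.

**Theorem 6** *Fix a model $P$ with $m\ne0$, any design and any error law. Let $E^*=\inf\{K(Q,P):Q\in\mathcal Q(\mathcal H(m))\}$.*

(i) *If $a_n\to\infty$ and $a_n=o(n)$, rule (3) satisfies $n^{-1}\log P(\text{miss})\to-E^*$. If the design has support $[0,1]^p$, then $E^*>0$.*

(ii) *Every rule whose overfitting probability tends to zero at each fixed model satisfies $\liminf n^{-1}\log P(\text{miss})\ge-E^*$.*

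(iii) *Suppose that the design density is bounded above and away from zero, and that $h$ is positive and continuous. Then the hypothesis of (ii) is needed only at models with such designs and with positive error densities of finite variance and finite Fisher information.*

(iv) *If $F=N(0,\sigma^2)$, the hypothesis of (ii) is needed only at normal errors of variance $\sigma^2$, and*
$$E^*=-\log\sup_{g\in\mathcal H(m),\,c\in\mathbb R}E\exp\Big\{-\frac{(\Delta_g(X)-c)^2}{2\sigma^2}\Big\}.$$

## 4 Implementation and choice of the level

Once $\mathcal M$ is specified, the only input is $a$. The maximum in (2) selects the resolution and the number of classes. For a given $g$, only finitely many tables matter, because $\mathcal I(R)\le\log n$ and the penalty diverges. The search over $g$ in (3) is not convex, and we have no polynomial-time algorithm for it.

Suppose that one wishes to detect departures of size $d_n$, where $n^{-r/(2r+1)}\ll d_n\ll1$. One may take $a_n=c\,nd_n^2$ for a small constant $c$. Under the conditions of Theorem 4(ii), and for every such $F$ with $I(F)>2c$, the probability of a miss is then at most
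$$\exp\big\{-(1-o(1))\big(\sqrt{I(F)/2}-\sqrt c\,\big)^2nd_n^2\big\}.$$
No estimate of $I(F)$ is needed.

## 5 Examples

All five error laws simulated by Yang et al. (2019) are covered. The normal, $t(3)$, normal mixture and log-normal laws satisfy the density conditions of (A3). In (5), $I(F)$ takes the place held by the Wilcoxon constant $12(\int h^2)^2$ in their variance formula. Direct integration gives the following values.

| Error law | $1/\sigma^2$ | $12(\int h^2)^2$ | $I(F)$ |
|---|---|---|---|
| $N(0,1)$ | 1 | 0.955 | 1 |
| $t(3)$ | 0.333 | 0.633 | 0.667 |
| Log-normal | 0.214 | 1.574 | 14.78 |

The exponential law falls under (A4), with $\omega(t)=2(1-e^{-|t|/2})$. For small signals and $a\asymp b$, Theorem 4(i) gives
$$N\asymp a\Big/\inf_{g\in\mathcal H(m)}E|\Delta_g(X)-\Delta_g(X')|.$$
The same order holds for uniform errors. Rule (3) attains this smaller sample size, with its exact constant, without being told that the density has a jump.

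## 6 Concluding remarks

For components in a known Hölder ball, identification has an efficiency bound, and one rank procedure attains it under (A1) and any of (A2)–(A4). Three questions remain: whether the bound can be attained in polynomial time, what happens at the boundary $a_n\asymp n^{1/(2r+1)}$, and how much is lost when the Hölder ball is unknown.

## Appendix

Constants $c,C$ may change between occurrences, and subscripts indicate additional dependence. We usually drop the index $n$. We use three standard facts (Dembo and Zeitouni 1998).

- A type class of $n$ observations on $k$ symbols with entropy $H$ has between $(n+1)^{-k}e^{nH}$ and $e^{nH}$ elements.
- The empirical law $R$ of $n$ draws from a law $p$ on $k$ symbols satisfies $\Pr\{nK(R,p)>z\}\le(n+1)^ke^{-z}$.
- The sublevel sets of $K(\cdot,P)$ are weakly compact. The empirical law falls in a weakly closed set $\Gamma$ with probability at most $\exp\{-n\inf_\Gamma K(\cdot,P)+o(n)\}$ (Sanov's theorem).

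If $I(F)<\infty$, then $(\sqrt{h_t}-\sqrt h)/t\to\varphi\sqrt h/2$ in $L^2$ as $t\to0$, where $h_t=h(\cdot-t)$ and $\varphi=-h'/h$. This is differentiability in quadratic mean.

**Lemma 1** *Let $P,P',Q,R$ be probability measures, and let $\theta\in(0,1/4]$.*

(a) *$\Psi_s(Q,P)\le sK(R,Q)+(1-s)K(R,P)$.*

(b) *$\rho^2\le2\Psi_{1/2}$ and $1-e^{-\Psi_s}\le\rho^2$. For $s\in[\theta,1-\theta]$, also $\rho^2\le C_\theta\Psi_s$.*

(c) *For every $\xi>0$ and $s\in[\theta,1-\theta]$,*
$$|e^{-\Psi_s(Q,P)}-e^{-\Psi_s(Q,P')}|\le\xi\rho^2(Q,P)+C_{\xi,\theta}\,\rho^2(P,P').$$

(d) *Suppose $a\asymp b$ and $\Psi_s\le\{sa+(1-s)b\}/M$ on $[\theta,1-\theta]$. Then this inequality holds on $(0,1)$ with an extra factor $1+C\theta$.*

*Proof* Part (a) is Jensen's inequality. For densities $q,p$, put $U_s(q,p)=sq+(1-s)p-q^sp^{1-s}\ge0$, so that $1-e^{-\Psi_s}=\int U_s$. We have $2U_{1/2}=(\sqrt q-\sqrt p)^2\ge U_s+U_{1-s}$. Moreover,
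$$U_s(q,p)=(\sqrt q-\sqrt p)^2\,W_s(z),\qquad z=\frac{\sqrt p}{\sqrt q+\sqrt p},\tag{6}$$
where $W$ is positive and continuous on $[\theta,1-\theta]\times[0,1]$, and $W_s(1/2)=2s(1-s)$. This proves (b).

For (c), fix a small $\beta>0$. Where $|\sqrt p-\sqrt{p'}|\ge\beta|\sqrt q-\sqrt p|$, both $U_s(q,p)$ and $U_s(q,p')$ are at most $C_\beta(\sqrt p-\sqrt{p'})^2$. Elsewhere, replacing $p$ by $p'$ multiplies the first factor in (6) by $1+O(\beta)$ and changes $z$ by at most $\beta$. Uniform continuity of $W$ gives (c).

Finally, $\Psi_s$ is concave and nonnegative in $s$. Hence $\Psi_s\le\Psi_\theta/(1-\theta)$ for $s<\theta$, and similarly near one. This gives (d). □

**Lemma 2** *Let $P$ be the law of $(X,\Delta(X)+\varepsilon)$, and let $D$ be its Hellinger distance from the set of product laws. Then*
$$D^2\le E\,\omega\{\Delta(X)-\Delta(X')\}\le16D^2.$$

*Proof* For the first inequality, compare $P$ with $P_X\otimes F_{\Delta(x')}$ and average over $x'$. For the second, take any product $\mu\otimes G$. Since $\rho(P_X,\mu)\le\rho(P,\mu\otimes G)$,
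$$E\rho^2(F_{\Delta(X)},G)=\rho^2(P,P_X\otimes G)\le4\rho^2(P,\mu\otimes G).$$
Now apply the triangle inequality to $F_{\Delta(X)}$, $G$ and $F_{\Delta(X')}$. □

**Lemma 3** *Fix $P$ and $\mathcal H$, and let $\limsup a_n/n\le\lambda$. Suppose that $X$ and $Y-g(X)$ have mutual information greater than $\lambda$ under $R$ whenever $g\in\mathcal H$ and $K(R,P)\le E_0$. Then $\limsup n^{-1}\log P(\widehat{\mathcal C}\cap\mathcal H\neq\emptyset)\le-E_0$.*

*Proof* Fix such a pair $(R,g)$. Form $\tilde R$ by drawing $(\Delta_g(X),Y-m(X))$ as under $R$, and then drawing $X$ from its conditional law given $\Delta_g(X)$ under $P$. Then $K(\tilde R,P)\le E_0$. The mutual information of $X$ and $Y-g(X)$ under $\tilde R$ equals that of $\Delta_g(X)$ and $Y-g(X)$ under $R$. The latter therefore exceeds $\lambda$.

Consequently some finite rectangular grid, whose lines carry no mass, gives a table with information greater than $\lambda$. The table is continuous at $(R,g,\Delta_g)$ under weak convergence of the law and uniform convergence of the two functions. Hence one net function $u$ and this grid give information at least some $\lambda'>\lambda$ throughout a neighborhood of $(R,g)$.

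Finitely many such neighborhoods cover the compact set $\{K(\cdot,P)\le E_0\}\times\mathcal H$. They also cover $\mathcal U\times\mathcal H$ for some weakly open $\mathcal U\supset\{K(\cdot,P)\le E_0\}$. The associated penalties are $O(\log n)$. For large $n$, therefore, $\widehat{\mathcal C}\cap\mathcal H$ is empty whenever the empirical law lies in $\mathcal U$. Apply Sanov's theorem to the complement of $\mathcal U$. □

Under (A3) set $\alpha=2$ and $\gamma_n=1$. Under (A4) set $\gamma_n=\log^4n$. For an interval $J$, let $J^+=J+[-\delta,\delta]$ and $J^-=\{y:y+[-\delta,\delta]\subset J\}$.

**Lemma 4** *Let $F$ be as in (A3) or (A4), and let $\eta,\delta\in(0,1)$. Let $\Delta\in\mathcal M-\mathcal M$ and $\|u-\Delta\|_\infty\le\delta$, and define $P,D$ as in Lemma 2. There are rows $A_i$, which are preimages under $u$ of consecutive intervals, and columns $J_j$, which are consecutive intervals, at most $C_\eta\log^2n$ of each. There is also a law $P^\flat$ whose density with respect to some product $P_X\otimes\nu$ is constant on each $A_i\times J_j$. They satisfy*
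$$\rho^2(P,P^\flat)+\sum_{i,j}\Big\{\sqrt{P(A_i\times J_j^+)}-\sqrt{P(A_i\times J_j^-)}\Big\}^2\le C\eta D^2+C_\eta(\gamma_n\delta^\alpha+n^{-1}).\tag{7}$$
*The constants depend only on $F$, $\mathcal M$ and, where indicated, $\eta$.*

*Proof* All shifts below lie in a fixed bounded interval. On it,
$$\omega(vt)\le Cv\,\omega(t)\quad(0\le v\le1),\qquad \omega(t)\le C|t|^\alpha.\tag{8}$$
Under (A3) this holds because $\omega(t)\asymp t^2$. Under (A4), the function $-\log\int\sqrt{hh_t}$ is convex, since marginals of log-concave functions are log-concave (Prékopa 1973). It vanishes at zero and is comparable to $\omega$ near zero. This gives the first inequality near zero, and also $\omega(t)\le C|t|$. Away from zero, $\omega$ is bounded below, so (8) follows.

*Step 1: rows.* By Lemma 2, some $c_0$ in the range of $\Delta$ satisfies $E\omega(\Delta-c_0)\le16D^2$. After a translation we may take $c_0=0$. Round $u(x)$ toward zero to a point $t(x)$ of the grid $\{0\}\cup\{\pm(1+\eta)^i/n:i\ge0\}$. The level sets of $t(\cdot)$ are the rows, and there are at most $C_\eta\log n$ of them. By (8) and subadditivity of $\sqrt\omega$,
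$$E\omega(\Delta-t)\le C(\eta D^2+\delta^\alpha+n^{-1}),\qquad E\omega(t)\le C(D^2+\delta^\alpha).\tag{9}$$

*Step 2: columns.* We construct columns, a measure $\nu$, and functions $w_t\ge0$ that are constant on columns, such that for every grid point $t$,
$$\rho^2(F_t,w_t\nu)\le C\eta\,\omega(t)+C/n.\tag{10}$$
In addition, every finite endpoint $y$ of every column $J$ will satisfy
$$\min\{F(y),1-F(y)\}\le C_\eta F(J)+1/n.\tag{11}$$

Under (A3), let $\nu$ equal $F$ on $\{h>0\}$ and Lebesgue measure elsewhere, and call its density $\dot\nu$. By differentiability in quadratic mean, the functions $(\sqrt{h_t}-\sqrt h)/(t\sqrt{\dot\nu})$ form a relatively compact subset of $L^2(\nu)$. Each can therefore be approximated within $\sqrt\eta$ by a step function $e_t$ on one common finite partition, which does not depend on $n$. Include the finite endpoints of $\{h>0\}$ among the cuts. Then $w_t=(1_{\{h>0\}}+te_t)^2$ satisfies (10). Columns inside the support have positive mass, and endpoints of columns outside it have zero tail mass, so (11) holds.

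Under (A4), let $z_i=(1+\eta)^{-i}/2$, stopping at the first value not exceeding $1/n$. Cut at the quantiles $F^{-1}(z_i)$ and $F^{-1}(1-z_i)$. Between the extreme cuts take $\nu=F$. The function $v_t=\sqrt{h_t/h}-1$ is monotone on the interior of the support, and $\int v_t^2dF\le\omega(t)$. On each column, replace $v_t$ by its value $\bar v_t$ at an endpoint, and put $w_t=(1+\bar v_t)^2$.

To bound the error on the left half, put $V(z)=|v_t(F^{-1}(z))-v_t(F^{-1}(1/2))|$, which is nonincreasing on $(0,1/2]$. The squared error is at most
$$\sum_i\eta z_{i+1}\{V(z_{i+1})-V(z_i)\}^2\le\eta\sum_iz_{i+1}\{V(z_{i+1})^2-V(z_i)^2\}\le\eta\int_0^{1/2}V^2\le C\eta\,\omega(t).$$
The last step uses $v_t(F^{-1}(1/2))^2\le2\int v_t^2dF$, which follows from monotonicity. The right half is treated in the same way.

On the remaining set $B$, where $F(B)\le2/n$, let $\nu$ be Lebesgue measure. Obtain $w_t$ by rounding $h_t$ down to one of the values $\|h\|_\infty(1+\eta)^{-i}\ge n^{-2}$, or to zero if there is none. The superlevel sets of $h_t$ are intervals, so all grid points together need at most $C_\eta\log^2n$ cuts in $B$. The squared error on $B$ is at most $\eta F_t(B)+Cn^{-1}\int\sqrt h$, and $F_t(B)\le2\omega(t)+4/n$. Thus (10) holds, and (11) is immediate from the choice of cuts.

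Let $P^\flat$ be the normalization of $P_X(dx)\,w_{t(x)}(y)\,\nu(dy)$. Normalizing at most doubles the Hellinger distance to $P$. Hence (9) and (10) bound the first term of (7).

*Step 3: stability.* Now let $t$ be any shift in the bounded interval. For every Borel set $S$, $|\sqrt{F_t(S)}-\sqrt{F(S)}|\le\sqrt{\omega(t)}$. By (11), the smaller $F_t$-tail at an endpoint $y$ of a column $J$ therefore has mass
$$\pi\le C_\eta\{F_t(J)+\omega(t)+1/n\}.$$
The same inequality, applied to a half-line and a shift of size $\delta$, gives $F_t([y-\delta,y+\delta])\le4\sqrt{\pi\omega(\delta)}+\omega(\delta)$.

Put $\beta=F_t(J^+)-F_t(J^-)$. Distinguishing whether or not $F_t(J)\ge\omega(t)+\omega(\delta)+1/n$, we obtain
$$\big\{\sqrt{F_t(J^+)}-\sqrt{F_t(J^-)}\big\}^2\le\min\Big\{\beta,\frac{\beta^2}{F_t(J)}\Big\}\le C_\eta\Big[\sqrt{\omega(\delta)\{\omega(t)+1/n\}}+\omega(\delta)\Big].$$
The sum over $k$ columns is at most $\eta\{\omega(t)+1/n\}+C_\eta k^2\omega(\delta)$, and $k^2\le C_\eta\gamma_n$ in both cases. Set $t=\Delta(x)$ and integrate over each row, using convexity and homogeneity of $(\sqrt v-\sqrt{v'})^2$. This bounds the second term of (7). □

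*Proof of Theorem 1* Condition on the covariates and on the multiset of errors. The errors are then assigned to the observations by a uniform random permutation. Fix $u$ and $k$. Since the classes are consecutive intervals, the margins of a table determine its row and column classes. The probability of an array $n_{ij}=nR_{ij}$ with attainable margins is
$$\frac{n!/\prod n_{ij}!}{(n!/\prod n_{i\cdot}!)\,(n!/\prod n_{\cdot j}!)}\le(n+1)^{2k}e^{-n\mathcal I(R)}.$$
There are at most $(n+1)^{k^2}$ arrays, and $k^2+2k\le2k^2$. Summing over $u$, $l$ and $k$ gives
$$P\{T_n(m)>a\}\le e^{-a}\sum_{l\ge1}e^{-l}\sum_{k\ge2}(n+1)^{-k^2}\le e^{-a}.$$
If $m\in\widehat{\mathcal C}$, rule (3) does not overfit. □

*Proof of Theorem 2* By (4), there is $Q\in\mathcal Q(\mathcal H)$ with $n'\Psi_s(Q,P)\le(1-\tau/2)\{sa+(1-s)b\}$ for all $s$. Let $q,p$ be densities of $Q,P$, and put $A=e^aq^{\otimes n'}$ and $B=e^bp^{\otimes n'}$. A test meeting both error bounds would give $\int\min(A,B)\le2$.

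The function
$$\Phi(s)=\log\int A^sB^{1-s}=sa+(1-s)b-n'\Psi_s$$
is convex and lies between $\tau\min(a,b)/2$ and $a+b$. Under the probability measure proportional to $A^sB^{1-s}$, the variable $Z=\log(A/B)$ has mean $\Phi'(s)$ and variance $\Phi''(s)$. Since $\min(A,B)=A^sB^{1-s}e^{-sZ_+-(1-s)Z_-}$, Jensen's inequality yields
$$\log\int\min(A,B)\ge\Phi(s)-s\Phi'(s)_+-(1-s)\Phi'(s)_--\sqrt{\Phi''(s)}.$$

Let $s$ minimize $\Phi$ on $[\theta,1-\theta]$. The two terms in $\Phi'$ vanish at an interior minimum. At an endpoint they total at most $4\theta(a+b)$, by convexity. Also $v^s\log^2v\le C_\theta(\sqrt v-1)^2$ for $v>0$, and $\Psi_s=O(1)$. Hence
$$\Phi''(s)\le C_\theta\,n'e^{\Psi_s}\rho^2(Q,P)\le C_\theta(a+b).$$
We would obtain $\log2\ge\tau\min(a,b)/2-4\theta(a+b)-C_\theta\sqrt{a+b}$. This is false for small $\theta$ and large $n$. □

*Proof of Theorem 3* First assume (A2). Passing to a subsequence, we may suppose that $a/n\to\lambda>0$ and $b/n\to E_1>0$. Suppose that $K(R,P)\le(1+\tau/2)E_1$, and that $X$ and $Y-g(X)$ have mutual information at most $\lambda$ under $R$ for some $g\in\mathcal H$. Let $Q$ make these two variables independent, with the same marginals. Lemma 1(a) then gives $N\ge(1-o(1))n/(1+\tau/2)$, a contradiction. So Lemma 3 applies with $E_0=(1+\tau/2)E_1$, which proves the claim.

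Now assume (A3) or (A4), and put $\Lambda=(a+b)/n=O(1)$. The growth condition on $a$ allows us to choose $\delta=2^{-l}$ with
$$\delta^{-1/r}=o(a),\qquad\gamma_n\delta^\alpha=o(\Lambda).$$
Take a $\delta$-net of $\mathcal H$ that is contained in $\mathcal H$ and has $e^{o(a)}$ elements. For a point $g_0$ of this net, let $\Delta=m-g_0$ and choose $u\in\mathcal N_l$ within $\delta$ of $\Delta$. Work in the coordinates $(X,Y-g_0(X))$, and apply Lemma 4 with a small constant $\eta$ to be fixed below. Call the right side of (7) $\zeta^2$.

Refine the columns by all the sets $J_j^\pm$. Let $R^*$ and $p^*$ be the empirical and true tables on this refined partition, which is deterministic. We claim that, for large $n$ and uniformly in $g_0$,
$$\text{if some }g\in\widehat{\mathcal C}\text{ has }\|g-g_0\|_\infty\le\delta,\quad\text{then}\quad nK(R^*,p^*)>(1+\tau/4)b.\tag{12}$$
The refined table has $O(\log^4n)$ cells. Given (12), a union bound over $g_0$ shows that
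$$P(\widehat{\mathcal C}\cap\mathcal H\ne\emptyset)\le\exp\{o(a)-(1+\tau/4)b\}\le e^{-b}.$$

Suppose that (12) fails for some $g$. Let $R$ be the table of the residuals $Y_i-g(X_i)$ on the rows $A_i$ and columns $J_j$. Its penalty in (2) is $o(a)$, so $n\mathcal I(R)\le(1+\tau/4)a$.

The table $R$ is the image of $R^*$ under a Markov kernel. The kernel distributes each occupied refined cell among the columns in the observed proportions, and it sends an unoccupied cell to the column containing it. Let $\tilde p$ be the image of $p^*$ under this kernel. By data processing, $nK(R,\tilde p)\le(1+\tau/4)b$. Residuals move by at most $\delta$, so
$$P(A_i\times J_j^-)\le\tilde p_{ij}\le P(A_i\times J_j^+).$$
The table of $P$ obeys the same bounds. If $p^\flat$ is the table of $P^\flat$, then (7) gives $\rho(\tilde p,p^\flat)\le2\zeta$.

Let $q$ be the product of the margins of $R$, so that $K(R,q)=\mathcal I(R)$. By Lemma 1(a) and (b),
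$$\Psi_s(q,\tilde p)\le(1+\tau/4)\frac{sa+(1-s)b}{n}\quad(0<s<1),\qquad\rho^2(q,\tilde p)\le2\Lambda.\tag{13}$$
Lift $q$ to the product law
$$Q=\Big\{\sum_iq_{i\cdot}P_X(\cdot\mid A_i)\Big\}\otimes\Big\{\sum_jq_{\cdot j}\,\nu(\cdot\mid J_j)\Big\}.$$
Where a conditional law is undefined, $P^\flat$ has no mass, and we use any law on that row or column. Since $g_0\in\mathcal H$, we have $Q\in\mathcal Q(\mathcal H)$. The laws $Q$ and $P^\flat$ have the same conditional distributions within cells, so $\Psi_s(Q,P^\flat)=\Psi_s(q,p^\flat)$ for all $s$.

In particular, $D\le\rho(P,Q)\le3\zeta+\sqrt{2\Lambda}$. Since $\zeta^2=C\eta D^2+o(\Lambda)$, for small $\eta$ and large $n$ we get $D^2\le C\Lambda$ and $\zeta^2\le C\eta\Lambda$.

Apply Lemma 1(c) first to replace $\tilde p$ by $p^\flat$, and then to replace $P^\flat$ by $P$. For $s\in[\theta,1-\theta]$ this gives
$$|e^{-\Psi_s(Q,P)}-e^{-\Psi_s(q,\tilde p)}|\le(C\xi+C_{\xi,\theta}\,\eta)\Lambda.$$
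By (13), $e^{-\Psi_s(q,\tilde p)}$ is bounded away from zero. Choose $\theta$, then $\xi$, then $\eta$ sufficiently small. From (13), $a\asymp b$ and Lemma 1(d), we obtain
$$\Psi_s(Q,P)\le(1+\tau/2)\frac{sa+(1-s)b}{n}\qquad(0<s<1).$$
Thus $N\ge n/(1+\tau/2)$, which contradicts $n\ge(1+\tau)N$. This proves (12). □

*Proof of Theorem 4* (i) By Lemmas 1(b) and 2, every $Q\in\mathcal Q(\mathcal H)$ has $\Psi_{1/2}(Q,P)\ge\Omega/32$. This gives the upper bound. Lemma 2 also provides laws $Q$ with $\rho^2(Q,P)$ at most $\Omega$ plus an arbitrarily small amount. When $\rho^2\le1/2$, we have $\Psi_s\le-\log(1-\rho^2)\le2\rho^2$ for all $s$, which gives the lower bound.

(ii) Call the right side of (5) $N^0$. It is the minimum over $s$ of
$$\frac{sa+(1-s)b}{s(1-s)I(F)d^2/2},$$
attained at $s^*=\sqrt b/(\sqrt a+\sqrt b)$. For $g\in\mathcal H$, put $t(x)=\Delta_g(x)-E\Delta_g(X)$ and $v^2=Et(X)^2$. By compactness of $\mathcal M$ and full support of the design, $v\to0$ implies $\|t\|_\infty\to0$.

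For the lower bound, choose $g$ with $v=d$. Let $Q$ have regression function $g$, the true design, and error law $F$ translated by $E\Delta_g(X)$. Formula (6) and differentiability in quadratic mean give
$$\Psi_s(Q,P)=(1+o(1))\,s(1-s)I(F)d^2/2,$$
uniformly on $[\theta,1-\theta]$. By Lemma 1(d), this $Q$ alone gives $N\ge(1-o(1))N^0$. Since the proof of Theorem 2 uses only one $Q$, the last assertion will follow from (5).

For the upper bound, let $s=s^*$. It suffices to consider laws $Q$, with regression function $g\in\mathcal H$, for which $\Psi_s(Q,P)\le I(F)d^2$. Then $\rho(Q,P)=O(d)$, and Lemma 2 gives $d\le v\le Cd$. Let $\varphi_0$ be bounded with $\int\varphi_0\,dF=0$, and put
$$\psi=t(X)\,\varphi_0\{Y-g(X)-E\Delta_g(X)\}.$$
Under $P$,
$$E_P\psi=v^2\Big\{\int\varphi\varphi_0\,dF+o(1)\Big\},\qquad E_P\psi^2=v^2\Big\{\int\varphi_0^2\,dF+o(1)\Big\}.$$
Under $Q$ the two factors of $\psi$ are independent, and the argument of $\varphi_0$ has a law within Hellinger distance $O(d)$ of $F$. Moreover,
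$$\|t\|_{L^2(Q)}\le v+\|t\|_\infty\,\rho(Q,P)=v(1+o(1)),\qquad |E_Qt|\le\rho(Q,P)\{v+\|t\|_{L^2(Q)}\}=O(d^2).$$
Hence $E_Q\psi=o(v^2)$ and $E_Q\psi^2\le v^2\{\int\varphi_0^2\,dF+o(1)\}$.

Hölder's inequality gives $e^{-\Psi_s}\le(E_Qe^{(1-s)\psi})^s(E_Pe^{-s\psi})^{1-s}$. Since $\|\psi\|_\infty\to0$, it follows that
$$\Psi_s(Q,P)\ge s(1-s)v^2\Big\{\int(\varphi\varphi_0-\varphi_0^2/2)\,dF-o(1)\Big\}.$$
Letting $\varphi_0\to\varphi$ in $L^2(F)$ proves $N\le(1+o(1))N^0$. □

*Proof of Theorem 5* (i) We use the sign mixture of Ingster and Suslina (2003). Let $k=\lceil n^{1/(2r+1)}\rceil$. Choose $M_n\to\infty$ with $M_n^2a/k\to0$, and put $d^2=M_na/n$. Take a smooth $\phi$ supported in $(0,1)$ with $\int\phi=\int x\phi=0$ and $\int\phi^2=1$. For signs $\sigma_i$, let
$$m_\sigma(x)=d\sum_{i=0}^{k-1}\sigma_i\,\phi(kx_1-i).$$
Since $dk^r\to0$, these functions lie in $\mathcal M$ for large $n$. Their distance $d_n$ from $\mathcal H(m_\sigma)$ equals $d$, so (5) gives $N\sim8n/M_n$.

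Under $m=0$, the likelihood ratio of the uniform mixture over signs has second moment
$$E_{\sigma,\sigma'}\Big(\int e^{m_\sigma m_{\sigma'}}\Big)^n\le\exp\Big\{\frac{n^2d^4}{2k}+Cnd^4\Big\}=e^{o(a)}.$$
The event $\hat\kappa_1=2$ has probability at most $e^{-a}$ under $m=0$. By the Cauchy–Schwarz inequality, its probability under the mixture tends to zero. Hence the same is true for some choice of signs.

(ii) The recursive construction follows an idea of Ritov and Bickel (1990). Start with $h^{(0)}=1_{[0,1]}$ and $n_0=1$. At stage $l$, put $c_l=2^{-l}/(20n_{l-1})$, and choose $n_l>n_{l-1}$ with $3\le a_{n_l}\le n_lc_l^2/l$. Divide $[0,1]$ into dyadic intervals of length $w_l$ on which $h^{(l-1)}$ is constant. On each interval, add $\pm c_l$ to the left half and the opposite amount to the right half. Call the result $h^{(l)}$, and let $m_{n_l}(x)=w_lx_1$.

Average the sample density over independent signs. When the errors fall in distinct dyadic intervals, this average equals the sample density with error density $h^{(l-1)}$. As $w_l\to0$, the mixture therefore converges in total variation to the model with $m=0$ and error density $h^{(l-1)}$. So we can fix $w_l$ and the signs such that $\hat\kappa_1\ge1$ has probability at most $1/4$.

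The limit $h$ lies between $1/2$ and $3/2$ on $[0,1]$, and $\|h-h^{(l)}\|_\infty\le1/(20n_l)$. Under $h$, the rule therefore misses with probability at least $1/2$ at sample size $n_l$.

For $w_l/4\le|t|\le w_l/2$, we have $|h-h_t|\ge c_l$ on a set of measure at least $1/4$. Hence $E\omega\{w_l(X_1-X_1')\}\ge c\,c_l^2$. Let $X''$ be $X$ with its first coordinate resampled, and let $g\in\mathcal H(m_{n_l})$. Then $\Delta_g(X)-\Delta_g(X'')=w_l(X_1-X_1'')$, and the triangle inequality through $\Delta_g(X')$ gives $4\Omega\ge c\,c_l^2$. Theorem 4(i) now yields $N_{n_l}\le Cn_l/l$. □

*Proof of Theorem 6* Let $\mathcal E$ be the event that some reported type is below the corresponding type of $m$. Under the hypothesis of (ii), $Q^n(\mathcal E)\to1$ for each $Q\in\mathcal Q(\mathcal H(m))$. Data processing gives
$$nK(Q,P)\ge Q^n(\mathcal E)\log\{1/P^n(\mathcal E)\}-\log2,$$
which proves (ii).

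Lemma 3 applies with $\lambda=0$ and any $E_0<E^*$. Together with (ii) and Theorem 1, this proves the limit in (i). The function $\omega$ is lower semicontinuous and positive away from zero. Under full support, $\Delta_g(X)$ is nondegenerate for each $g$ in the compact set $\mathcal H(m)$. Hence $\Omega>0$, and Lemma 2 gives $E^*\ge\Omega/16>0$.

For (iii), write $Q=\mu\otimes G$ in the coordinates $(X,Y-g(X))$, with $K(Q,P)<\infty$. Conditioning $G$ on a large compact interval changes the divergence arbitrarily little. Writing $G$ also for its density,
$$K(Q,P)=K(\mu,P_X)+\int G\log G-\iint\log h\{y-\Delta_g(x)\}\,d\mu\,dG.$$
The last integrand is bounded and continuous on compact sets. We may therefore truncate $d\mu/dP_X$ above and below and renormalize it. We may also convolve $G$ with a narrow, compactly supported kernel of finite Fisher information. Both changes increase the divergence arbitrarily little.

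Finally, mix $G$ with a small multiple of a positive density made from overlapping translates of that kernel. Choose their weights to decay fast enough that the variance and the displayed integrals are finite. Convexity of the divergence and of Fisher information shows that $E^*$ is approached within the class stated in (iii).

For (iv), put $c=\int\Delta_g\,d\mu$. Then
$$K(Q,P)=K(\mu,P_X)+K\{G,N(c,\sigma^2)\}+\int\frac{(\Delta_g-c)^2}{2\sigma^2}\,d\mu.$$
Thus the best $G$ is normal with variance $\sigma^2$. Minimizing over $\mu$ by the Gibbs variational formula, and then over $c$ and $g$, gives the stated expression. □

## References

Baraud Y, Birgé L, Sart M (2017) A new method for estimation and model selection: ρ-estimation. Invent Math 207:425–517

Brown DJ, Wegkamp MH (2002) Weighted minimum mean-square distance from independence estimation. Econometrica 70:2035–2051

Butucea C, Stepanova N (2017) Adaptive variable selection in nonparametric sparse additive models. Electron J Stat 11:2321–2357

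Chambaz A (2006) Testing the order of a model. Ann Stat 34:1166–1203

Compton S, Valiant G (2025) Attainability of two-point testing rates for finite-sample location estimation. Preprint

Dembo A, Zeitouni O (1998) Large deviations techniques and applications, 2nd edn. Springer, New York

Hájek J (1974) Asymptotic sufficiency of the vector of ranks in the Bahadur sense. Ann Stat 2:75–83

Heller R, Heller Y, Kaufman S, Brill B, Gorfine M (2016) Consistent distribution-free K-sample and independence tests for univariate random variables. J Mach Learn Res 17(29):1–54

Hodges JL, Lehmann EL (1956) The efficiency of some nonparametric competitors of the t-test. Ann Math Stat 27:324–335

Hoeffding W (1965) Asymptotically optimal tests for multinomial distributions. Ann Math Stat 36:369–401

Inglot T, Ledwina T (1996) Asymptotic optimality of data-driven Neyman's tests for uniformity. Ann Stat 24:1982–2019

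Ingster YI, Suslina IA (2003) Nonparametric goodness-of-fit testing under Gaussian models. Springer, New York

Kallenberg WCM (1983) Intermediate efficiency, theory and examples. Ann Stat 11:170–182

Kolmogorov AN, Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat Nauk 14(2):3–86

Lapidoth A, Pfister C (2018) Testing against independence and a Rényi information measure. In: IEEE Information Theory Workshop

Lian H (2012a) Shrinkage estimation for identification of linear components in additive models. Stat Probab Lett 82:225–231

Lian H (2012b) Semiparametric estimation of additive quantile regression models by two-fold penalty. J Bus Econ Stat 30:337–350

Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343

Reshef DN et al (2011) Detecting novel associations in large data sets. Science 334:1518–1524

Ritov Y, Bickel PJ (1990) Achieving information bounds in non and semiparametric models. Ann Stat 18:925–938

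Shannon CE, Gallager RG, Berlekamp ER (1967) Lower bounds to error probability for coding on discrete memoryless channels. I. Inf Control 10:65–103

Tu J, Wu S, Zhang Y, Zhou W-X (2026) Generalized rank regression. arXiv:2605.23318

Tusnády G (1977) On asymptotically optimal tests. Ann Stat 5:385–393

Yang J, Yang H, Lu F (2019) Rank-based shrinkage estimation for identification in semiparametric additive models. Stat Pap 60:1255–1281

Yu K, Mammen E, Park BU (2011) Semi-parametric regression: efficiency gains from modeling the nonparametric part. Bernoulli 17:736–748

Zeitouni O, Gutman M (1991) On universal hypotheses testing via large deviations. IEEE Trans Inf Theory 37:285–290

Zhang HH, Cheng G, Liu Y (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. J Am Stat Assoc 106:1099–1112
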